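# Lock-In and Endless Cycles in Social Learning over Weakly-Connected Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which hypotheses the receiving agents of a weakly-connected network keep in the long run, when they average Bayesian posteriors and their own observations are informative. We show that the answer can be decided by chance, and that there may be no long-run regime at all. For every antichain of sets of hypotheses, there is a network whose possible sets of surviving hypotheses are exactly the members of that antichain. In particular, five receiving agents can lock onto either their true state or a state that is true for nobody. With seven receiving agents, the truth can be lost and regained forever, and even the time averages of the beliefs diverge. Both effects occur for an open set of weights and likelihoods and from all positive priors. They need only one sending agent and independent, correctly modeled binary signals.

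## I. Introduction and Related Works

In non-Bayesian social learning, each agent updates its belief with a private signal and then averages the result with the beliefs of its neighbors [2], [3]. Over a strongly-connected graph with an identifiable true state, the randomness of the signals leaves no lasting trace. Every agent learns the truth, and every false state is discarded at a deterministic exponential rate [4]. This work examines whether the outcome is still predetermined when some information flows in one direction only.

### A. Weak Graphs

Salami, Ying, and Sayed [1] studied this rule over graphs in which sending agents feed receiving agents and hear nothing back. They assumed that the receiving agents cannot distinguish the senders' true states from their own. Under that assumption, the receivers discard every state that no sender promotes, and their beliefs converge to a deterministic limit. The design of this limit is treated in [5].

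Without the assumption, [1, Sec. III-C] gives an example whose beliefs do not converge, and [1, Thm. 4] confines the beliefs of self-aware agents to a band. These results leave two questions open. Are the states that the receivers keep determined by the network and the likelihoods? Is the oscillation always a fluctuation around some statistical steady state?

The closest results suggest positive answers. Under geometric averaging, Matta, Bordignon, Santos, and Sayed [6] removed the assumption of [1]. They proved that each receiver converges to the state that minimizes a weighted divergence, provided the minimizer is unique. An isolated self-aware agent with suitably decreasing step-sizes has a deterministic limiting forecast, even when its model is wrong [7]. We show that, for the rule of [1], both answers are negative.

### B. Lock-In and Cycling

Theorem 2 realizes every antichain as the family of possible outcomes. Its smallest random instance has three states, which is the minimum possible. Theorem 3 gives a network in which the truth and two false states displace one another in turn, over periods that grow at least geometrically.

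Lock-in and cycling are known in other learning models. They arise when agents observe only the discrete actions of others [8], when the weight given to a signal depends on its value [9], or when a misspecified learner influences its own data [10]. None of these features is present here. To our knowledge, neither effect has been established for linear social learning with fixed weights and exogenous, correctly modeled signals.

### C. Relation to Population Dynamics

Both results follow from Theorem 1, which shows that receiving agents can emulate competition among species, with states in the role of species. The emulated dynamics are borrowed from ecology:

- The growth laws are sums of the terms used by Leslie and Gower [11]. The idea of exhibiting the richness of a model by embedding prescribed dynamics in it follows Smale [12].
- Vickers and Cannings [13] asked which antichains occur as the supports of evolutionarily stable strategies.
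- Cyclic competition with lengthening periods is due to May and Leonard [14]. Its time averages were analyzed in [15], and versions for diffusions appear in [16], [17].

Our use of logarithmic Lyapunov functions and accessibility also follows that literature. What is new is that Bayes' rule and averaging can produce these dynamics, although one of the competing states generates all the receivers' data. The proofs use only standard probability results.

*Notation:* We write $[M]=\{1,\dots,M\}$ and denote the entries of a vector by $x(\theta)$. Logarithms of vectors are entrywise. The upper and lower densities of a set of times are the $\limsup$ and $\liminf$ of the fraction of $\{1,\dots,n\}$ that it occupies.

## II. Surviving States over Weak Graphs

### A. Network Model

The set of states is $\Theta=\{0,1,\dots,M\}$. There is one sending agent $s$, whose true state is $0$. There are $N$ receiving agents, whose common true state is $1$. Agent $k$ gives weight $a_{\ell k}\ge0$ to agent $\ell$, where $\sum_\ell a_{\ell k}=1$ and $a_{ss}=1$.

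At each time $i\ge1$, agent $k$ observes $\xi_{k,i}\in\{\mathsf H,\mathsf T\}$. The signal is drawn from its likelihood $L_k(\cdot|\theta)$ evaluated at its true state. Signals are independent across agents and over time. All likelihoods and priors are strictly positive.

By a *network* we mean a choice of weights and likelihoods. Open sets of networks are taken relative to this parameter space. Every nonempty open set therefore contains networks in which each receiver listens to all agents.

### B. Learning Rule

We use the self-aware diffusion rule of [1]:

$$
\psi_{k,i}(\theta)=\mu_{k,i-1}(\theta)\left[1-\gamma_k+\gamma_k\frac{L_k(\xi_{k,i}|\theta)}{m_{k,i-1}(\xi_{k,i})}\right],\qquad
\mu_{k,i}(\theta)=\sum_\ell a_{\ell k}\,\psi_{\ell,i}(\theta). \tag{1}
$$

Here $m_{k,i}(z)=\sum_\theta\mu_{k,i}(\theta)L_k(z|\theta)$ is the forecast of agent $k$. The sender is an ordinary Bayesian, so $\gamma_s=1$. The receivers use an arbitrary fixed $\gamma_k=\gamma\in(0,1]$. The choice $\gamma=1$ is the basic diffusion rule.

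### C. Surviving States

The sender keeps supplying belief in state $0$, so only the other states can disappear. We define the random set of *survivors* by

$$
\Theta_\infty=\Big\{\theta\in[M]:\ \limsup_{i\to\infty}\ \max_{k\ne s}\mu_{k,i}(\theta)>0\Big\}.
$$

The total influence scenario of [1] is the case $\Theta_\infty=\emptyset$. With two states, chance has no effect on this set.

**Lemma 1 (Zero-One Law for Two States).** If $|\Theta|=2$, then $\Theta_\infty$ is almost surely constant.

*Proof:* See Appendix A. ∎

## III. Emulating Competition among States

### A. Competition Laws

A *competition law* is a list of $B\ge1$ branches. Branch $b$ has a target $j_b\in[M]$, a gain $r_b>0$, and a vector $c_b\in(0,\infty)^M$. For $J\subseteq[M]$ and $x\in[0,\infty)^M$, let

$$
g^J_\theta(x)=-1+\mathbb 1[\theta\in J]\sum_{b:\,j_b=\theta}\frac{r_b}{1+c_b^{\mathsf T}x}. \tag{2}
$$

The growth rate to be emulated is $g_\theta=g_\theta^{[M]}$. The rates $g^J$ describe what happens when the branches with targets outside $J$ fall silent. For a smooth function $\phi$ of $y=\log x$, we write

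$$
\mathcal L^J\phi=\sum_{\theta\in[M]}\frac{\partial\phi}{\partial y(\theta)}\,g^J_\theta(x),\qquad \mathcal L=\mathcal L^{[M]}.
$$

### B. Reference Network

We use $N=2B+1$ receivers: a hub $h$, and two agents $u_b,v_b$ for each branch. Given small $p,\epsilon>0$, set

$$
\sigma=p^2,\qquad \alpha=\frac1{2+2\max_{b,\theta}c_b(\theta)},\qquad \beta_b=\frac{B\,r_b\,p^3}{\gamma^2\alpha\,c_b(1)\,c_b(j_b)}.
$$

The nonzero weights used by the receivers are

$$
a_{hh}=1-\epsilon,\quad a_{v_bh}=\epsilon/B,\quad a_{hu_b}=1,\quad a_{u_bv_b}=\beta_b,\quad a_{sv_b}=1-\beta_b.
$$

The likelihoods are as follows, where $q_b=L_{v_b}(\mathsf H|1)\in\{p,1/2\}$.

| Agent | Probability of $\mathsf H$ in state $0$ | Probability of $\mathsf H$ in state $\theta\in[M]$ |
|---|---|---|
| $s$ | $1/3$ | $2/3$ |
| $h$ | $1/2$ | $1/2$ |
| $u_b$ | $\alpha\sigma$ | $\alpha(c_b(\theta)+\sigma)$ |
| $v_b$ | $pq_b/2$ | $1/2$ if $\theta=j_b$, and $p$ otherwise |

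Beliefs travel around the loops $h\to u_b\to v_b\to h$. The normalization in Bayes' rule at $u_b$ creates the denominator in (2). The sender then dilutes the result, which keeps $v_b$ in the range where Bayes' rule is nearly linear.

On average, $v_b$ amplifies $j_b$ far more than any other state. It does so even when $j_b$ is false, because an arithmetic mean rewards rare large gains more than it penalizes frequent moderate losses. The hub forms this mean over time.

### C. Emulation

For the reference network or any network near it, define $x_i\in(0,1/\sigma]^M$ by

$$
\sigma x_i(\theta)=(1-\epsilon)\psi_{h,i}(\theta)+\frac\epsilon B\sum_b\psi_{v_b,i}(\theta),\qquad y_i=\log x_i. \tag{3}
$$

In the reference network itself, $\sigma x_i(\theta)=\mu_{h,i}(\theta)$.

Let $\omega_{i+1}$ collect $\xi_{h,i+1}$ and all the signals $\xi_{u_b,i}$ and $\xi_{v_b,i+1}$. Let $\mathcal G_i$ be generated by $\omega_1,\dots,\omega_i$ and by the entire signal sequence of the sender. Then $x_i$ is $\mathcal G_i$-measurable, and $\omega_{i+1}$ is independent of $\mathcal G_i$.

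Let $\mathcal T_i^J$ be the event that $\xi_{u_b,i}=\mathsf T$ for every $b$ with $j_b\notin J$. We write $\mathbb E_i^J$ for expectation given $\mathcal G_i$ and $\mathcal T_i^J$. For $J=[M]$, this is the ordinary conditional expectation $\mathbb E_i$.

**Theorem 1 (Emulation of Competition Laws).** Fix a competition law, $\gamma\in(0,1]$, and $K,\delta>0$. Choose $p$ small enough, and then $\epsilon$ small enough. For every network in a sufficiently small neighborhood of the reference network, and for all positive priors, there is an almost surely finite $\mathcal G_0$-measurable time $i_0$ such that the following hold for $i\ge i_0$.

(a) For $\theta\in[M]$, the belief $\mu_{h,i}(\theta)$ is within a factor $2$ of $\sigma x_i(\theta)$. The belief of every other receiver in $\theta$ is within a constant factor of $\sigma x_i(\theta)$.

(b) $\|y_{i+1}-y_i\|_\infty\le1$, and $\mathbb P(\mathcal T^J_i\,|\,\mathcal G_i)\ge3^{-B}$ for all $J$.

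(c) For all $J$, and every $C^2$ function $\phi$ whose first and second partial derivatives are bounded by $K$,

$$
\Big|\mathbb E_i^J\big[\phi(y_{i+1})-\phi(y_i)\big]-\epsilon\mathcal L^J\phi(y_i)\Big|\le\epsilon\delta, \tag{4}
$$

$$
\Big|\mathbb E_i^J\big[e^{\phi(y_{i+1})-\phi(y_i)}-1\big]-\epsilon\mathcal L^J\phi(y_i)\Big|\le\epsilon\delta. \tag{5}
$$

*Proof:* See Appendix B. ∎

Thus the hub tracks $\dot x(\theta)=x(\theta)g_\theta(x)$ on the time scale $1/\epsilon$. The errors are controlled in logarithmic coordinates, however small the beliefs become. This is what permits conclusions over an infinite horizon.

## IV. Long-Run Behavior of Receiving Agents

The networks below are those of Theorem 1, so each has a hub $h$ and a scale $\sigma$. We fix $\gamma\in(0,1]$ and a tolerance $\Delta\in(0,1)$.

### A. Lock-In

An *antichain* is a family of sets none of which contains another.

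**Theorem 2 (Prescribed Families of Outcomes).** Let $\mathcal A$ be a nonempty antichain of nonempty subsets of $[M]$. There is a nonempty open set of networks with $1+2\sum_{S\in\mathcal A}|S|$ receivers such that, for all positive priors,

$$
\mathbb P(\Theta_\infty\in\mathcal A)=1,\qquad \mathbb P(\Theta_\infty=S)>0\quad\text{for every }S\in\mathcal A.
$$

Almost surely, all beliefs in the states of $[M]\setminus\Theta_\infty$ vanish exponentially fast. Moreover, the times at which $\mu_{h,i}(\theta)\ge\sigma/4$ for all $\theta\in\Theta_\infty$ have lower density at least $1-\Delta$.

*Proof:* See Appendices C and D. ∎

The remaining antichain $\{\emptyset\}$ is the total influence scenario of [1]. Several special cases are worth noting.

- For $\mathcal A=\{\{1\},\{2\}\}$, five receivers keep the truth with a probability strictly between zero and one. Otherwise they keep state $2$, which generates nobody's signals and which the sender rejects. By Lemma 1, three states are necessary for a random outcome.
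- One network can have $\binom{M}{\lfloor M/2\rfloor}$ possible outcomes.
- Any nonempty family $\mathcal F$ of subsets of $[M]$ becomes an antichain once each member receives a new state of its own. With these extra states, the possible values of $\Theta_\infty\cap[M]$ are exactly $\mathcal F$. Hence no general rule restricts which of a given list of hypotheses can survive together.

### B. Endless Cycles

We say that $\theta\in[M]$ *leads* at time $i$ if $\mu_{h,i}(\theta)\ge\sigma/4$ and $\mu_{h,i}(\theta')\le\Delta\,\mu_{h,i}(\theta)$ for all $\theta'\in[M]\setminus\{\theta\}$.

**Theorem 3 (Absence of a Steady State).** Let $M=3$. There is a nonempty open set of networks with seven receivers such that, for all positive priors, the following hold almost surely for each $\theta\in\{1,2,3\}$.

(i) The times at which $\theta$ leads have upper density at least $1-\Delta$ and lower density at most $\Delta$.

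(ii) For every receiver $k$, $\ \liminf_{i\to\infty}\frac1i\log\mu_{k,i}(\theta)<0$.

(iii) For every receiver $k$, the average $\frac1n\sum_{i=1}^n\mu_{k,i}(\theta)$ has no limit.

*Proof:* See Appendices C and E. ∎

At arbitrarily late times, the truth has led for almost the whole history of the network. At other arbitrarily late times, it has been rejected to an exponentially small level.

This behavior is not caused by a lack of information. The agent $v_b$ with $j_b=1$ could identify the truth alone. If $\gamma=1$ and the links from the sender are removed, with the weights renormalized, all receivers learn the truth [3], [4].

### C. Confident Followers

The guaranteed level $\sigma/4$ is small, but the leading state can be passed on with near certainty. Attach two more receivers that use $\gamma_k=1$. Agent $f$ listens only to $h$, and agent $f'$ listens only to $f$. Let $L_f(\mathsf H|0)=\varrho$ and $L_f(\mathsf H|\theta)=1-\varrho$ for $\theta\in[M]$. Write $\bar\mu_n(\theta)=\frac1n\sum_{i\le n}\mu_{f',i}(\theta)$.

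**Corollary 1 (Near-Certain Beliefs).** For $\varrho$ small enough, the following hold almost surely. In Theorem 2 with $M=2$ and $\mathcal A=\{\{1\},\{2\}\}$, the surviving state $\theta$ satisfies $\liminf_n\bar\mu_n(\theta)\ge1-11\Delta$. In Theorem 3,

$$
\liminf_{n\to\infty}\bar\mu_n(1)\le11\Delta,\qquad \limsup_{n\to\infty}\bar\mu_n(1)\ge1-11\Delta.
$$

*Proof:* See Appendix F. ∎

### D. Role of Self-Awareness

Since $\gamma$ is arbitrary, no fixed positive level of self-awareness rules out these effects on all networks. This is consistent with [1, Thm. 4]. At the hub, the band in that theorem has half-width at least $\gamma/(1-a_{hh})$, which exceeds one when $\epsilon$ is small.

## V. Illustrative Example

We display the reference network used for $\mathcal A=\{\{1\},\{2\}\}$ and $\gamma=1$. The construction of Appendix C gives

$$
g_1(x)=\frac8{1+x(1)+128x(2)}-1,\qquad g_2(x)=\frac8{1+128x(1)+x(2)}-1.
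$$

Either state alone settles at level $7$, where its rival has growth rate $8/897-1<0$.

Here $\alpha=1/258$, $\beta_1=4128p^3$, and $\beta_2=129p^3/4$. In the order $(s,h,u_1,v_1,u_2,v_2)$, the combination matrix is

$$
A=\left[\begin{array}{c|ccccc}
1&0&0&1-\beta_1&0&1-\beta_2\\\hline
0&1-\epsilon&1&0&1&0\\
0&0&0&\beta_1&0&0\\
0&\epsilon/2&0&0&0&0\\
0&0&0&0&0&\beta_2\\
0&\epsilon/2&0&0&0&0
\end{array}\right].
$$

With rows indexed by the states $0,1,2$, the probabilities of a head are

$$
L(\mathsf H)=\begin{bmatrix}
1/3&1/2&\alpha p^2&p/4&\alpha p^2&p^2/2\\
2/3&1/2&\alpha(1+p^2)&1/2&\alpha(128+p^2)&p\\
2/3&1/2&\alpha(128+p^2)&p&\alpha(1+p^2)&1/2
\end{bmatrix}.
$$

Take $p$ and then $\epsilon$ small enough, and start from uniform priors. Two independent runs then end with different survivors with positive probability.

## VI. Conclusion

We examined linear social learning over weak graphs when the receivers' signals are informative. The states that survive can be random, with any prescribed antichain of possibilities. The beliefs can also cycle so slowly that their time averages diverge. A general theory for this regime therefore cannot take the form of a deterministic limit or a single ergodic steady state.

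Our networks are robust to small perturbations, but their parameters span several scales, and we do not claim that they are typical. It remains open how few agents suffice, whether three states can already produce divergent time averages on an open set, and whether the same effects occur when all agents share one likelihood function.

## Appendix A: Proof of Lemma 1

For $C\ge1$, let $F_C(z)=Cz/(1-z+Cz)$. This map is increasing and concave on $[0,1]$, and $F_C(z)\le Cz$. It multiplies odds by $C$, so it commutes with each Bayesian update. Those updates are also increasing.

Take two signal sequences that agree after time $n$, with beliefs $\mu$ and $\mu'$. For some $C$, we have $\mu'_{k,n}(1)\le F_C(\mu_{k,n}(1))$ for all $k$. Bayesian updates with a common signal preserve this inequality. Convex combinations preserve it by concavity. Hence $\mu'_{k,i}(1)\le C\mu_{k,i}(1)$ for all $i\ge n$.

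The same argument applies with the sequences exchanged. Thus $\{1\in\Theta_\infty\}$ is a tail event, and Kolmogorov's zero-one law applies. ∎

## Appendix B: Proof of Theorem 1

**Step 1: One branch of the reference network.** Let $\mathcal X=\{x\ge0:\sigma\sum_\theta x(\theta)\le1\}$. In this step, $O(\cdot)$ refers to $p\to0$ and is uniform over $\mathcal X$. We drop the index $b$.

Suppose $u$ holds belief $\sigma x(\theta)$ in each $\theta\in[M]$. Its forecast satisfies

$$
m(\mathsf H)=\alpha\sigma(1+c^{\mathsf T}x),\qquad m(\mathsf T)\ge1/2.
$$

By (1), its intermediate belief is $x(\theta)U_\theta$, where

$$
U_\theta=\frac{\gamma c(\theta)}{1+c^{\mathsf T}x}+O(p^2)\ \text{ after }\mathsf H,\qquad 0\le U_\theta\le2p^2\ \text{ after }\mathsf T.
$$

A head has probability $\alpha(c(1)+\sigma)$. Therefore

$$
\mathbb E\,U_\theta=\frac{\gamma\alpha\, c(1)c(\theta)}{1+c^{\mathsf T}x}+O(p^2).
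$$

Now suppose $v$ holds belief $\beta x(\theta)U_\theta$ in each $\theta\in[M]$. These beliefs sum to at most $\beta=O(p^3)$. Since $q\ge p$, the forecast of $v$ satisfies $m(\mathsf H)=\frac{pq}2(1+O(p))$ and $m(\mathsf T)\ge1/2$.

Let $G_\theta$ be the bracket in (1) for agent $v$. This agent sees a head with probability $q$, so

$$
\mathbb E[G_\theta\,|\,\xi_u]=\frac{2\gamma L_v(\mathsf H|\theta)}p\,(1+O(p))+O(1)=\frac\gamma p\,\mathbb 1[\theta=j]+O(1).
$$

The intermediate belief of $v$ equals $B\sigma x(\theta)\Phi_{b,\theta}$, where

$$
\Phi_{b,\theta}=\frac{r\,p}{\gamma^2\alpha\, c(1)c(j)}\,U_\theta G_\theta.
$$

Combining these estimates gives

$$
\mathbb E\,\Phi_{b,\theta}=\mathbb 1[\theta=j]\,\frac r{1+c^{\mathsf T}x}+O(p),\qquad \mathbb E[\Phi_{b,\theta}\,|\,\xi_u=\mathsf T]=O(p^2).
$$

Define $\Phi_\theta(x,\omega)=\sum_b\Phi_{b,\theta}$. For deterministic $x\in\mathcal X$, we obtain

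$$
\mathbb E\big[\Phi_\theta(x,\omega_{i+1})\,\big|\,\mathcal T_i^J\big]-1=g_\theta^J(x)+O(p). \tag{6}
$$

Fix $p$ so that all $\beta_b<1$ and the error in (6) is at most $\delta/(2KM)$. For this $p$, the function $\Phi$ is bounded and Lipschitz on $\mathcal X$. It does not depend on $\epsilon$.

**Step 2: The receivers' beliefs are comparable.** Let $\epsilon\le1/20$. Consider a network whose parameters are within $\varsigma$ of the reference values, with $\varsigma$ small. In Steps 2 and 3, constants may depend on $p$ and $\epsilon$, but not on $\varsigma$.

All likelihoods exceed some $\ell_0>0$, so the bracket in (1) lies in $[\ell_0,1/\ell_0]$. Fix $\theta\in[M]$. Let $\underline\mu_i$ and $\overline\mu_i$ be the minimum and maximum of $\mu_{k,i}(\theta)$ over the receivers.

In the reference graph, there is a walk of length exactly two from $h$ to each receiver, and from each receiver to $h$. Hence, for a constant $c_0>0$,

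$$
\underline\mu_{i+2}\ge c_0\,\mu_{h,i}(\theta),\qquad \mu_{h,i+2}(\theta)\ge c_0\,\overline\mu_i. \tag{7}
$$

The likelihoods of the hub are near $1/2$, so $\mu_{h,i}(\theta)\ge0.9\,\mu_{h,i-1}(\theta)$. With (7), this gives the deterministic bound $\underline\mu_{i+2}\ge c_0(0.9)^i\mu_{h,0}(\theta)$.

By the strong law of large numbers, $\frac1i\log\psi_{s,i}(\theta)$ converges to a number near $-\frac13\log2$, which is less than $\log0.9$. There is therefore a finite $\mathcal G_0$-measurable time after which, for all $\theta\in[M]$,

$$
\psi_{s,i}(\theta)\le\varsigma\,\underline\mu_{i-1}. \tag{8}
$$

We call this time $i_0$, and increase it by a fixed number of steps whenever needed. From (8), $\overline\mu_i\le\overline\mu_{i-1}/\ell_0$. Together with (7), this yields

$$
\overline\mu_i\le\ell_0^{-4}\,\overline\mu_{i-4}\le\ell_0^{-4}c_0^{-2}\,\underline\mu_i. \tag{9}
$$

**Step 3: The recursion for $x_i$.** Let $a^*_{\ell k}$ be the reference weights. By (8) and (9), every receiver $k$ satisfies

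$$
\mu_{k,i}(\theta)=(1+O(\varsigma))\sum_{\ell\ne s}a^*_{\ell k}\,\psi_{\ell,i}(\theta),\qquad\theta\in[M].
$$

In particular, $\mu_{h,i}(\theta)=(1+O(\varsigma))\sigma x_i(\theta)$. With (9), this proves (a).

The bracket in (1) is bounded below. It is also Lipschitz in the likelihoods and in the beliefs on $[M]$. Relative errors of size $O(\varsigma)$ therefore remain of that size through each update.

We now follow the beliefs through the sequence

$$
\mu_{h,i-2},\quad\mu_{u_b,i-1},\quad\psi_{u_b,i},\quad\mu_{v_b,i},\quad\psi_{v_b,i+1}
$$

and apply (3). Since $x_{i-2}\in\mathcal X$, the result is

$$
x_{i+1}(\theta)=(1+O(\varsigma))\Big[(1-\epsilon)x_i(\theta)+\epsilon\,x_{i-2}(\theta)\,\Phi_\theta(x_{i-2},\omega_{i+1})\Big]. \tag{10}
$$

Choose $\varsigma$ so small that the first factor lies in $[e^{-\epsilon^2},e^{\epsilon^2}]$. We also require that the change in the signal law moves the left side of (6) by at most $\delta/(4KM)$, and that each $u_b$ sees a tail with probability at least $1/3$.

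**Step 4: Removing the delay.** In this step, constants do not depend on $\epsilon$. By (10), $x_{i+1}(\theta)\ge x_i(\theta)/2$, so $x_{i-2}(\theta)\le4x_i(\theta)$. Substituting this into (10) gives $x_{i+1}(\theta)=(1+O(\epsilon))x_i(\theta)$. It follows that $x_{i-2}(\theta)=(1+O(\epsilon))x_i(\theta)$.

Since $\Phi$ is Lipschitz on the bounded set $\mathcal X$, a second substitution gives

$$
y_{i+1}(\theta)-y_i(\theta)=\epsilon\big(\Phi_\theta(x_i,\omega_{i+1})-1\big)+O(\epsilon^2).
$$

For small $\epsilon$, this and the choice of $\varsigma$ prove (b). By Taylor's formula, both quantities inside the expectations in (4) and (5) equal

$$
\epsilon\sum_\theta\frac{\partial\phi}{\partial y(\theta)}(y_i)\,\big(\Phi_\theta(x_i,\omega_{i+1})-1\big)+O(\epsilon^2).
$$

Since $\omega_{i+1}$ is independent of $\mathcal G_i$, we may apply (6). The total error is at most $3\epsilon\delta/4+O(\epsilon^2)$, which proves (c) for small $\epsilon$. ∎

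## Appendix C: Tolerance Laws

Theorems 2 and 3 use the same kind of competition law. It is specified by $\nu\in(0,1]$ and by $B$ pairs $(j,S)$ with $j\in S\subseteq[M]$. Informally, such a pair lets $j$ grow when only states of $S$ are present. Set

$$
r=(1+\nu)(1+3\nu),\quad R=rB,\quad D=\frac{2R}\nu,\quad\lambda=\frac\nu{2MD},\quad\eta=\lambda\nu.
$$

The pair $(j,S)$ gives a branch with target $j$, gain $r$, and

$$
c(j)=\nu,\qquad c(\theta)=\lambda\ \text{ on }S\setminus\{j\},\qquad c(\theta)=1/\lambda\ \text{ outside }S.
$$

We say that $Q\subseteq[M]$ *admits* $\theta$ if some pair $(\theta,S)$ has $Q\subseteq S$. Define the mass outside $Q$ and the *core* of $P$ by

$$
X_Q=\sum_{\theta\in[M]\setminus Q}x(\theta),\qquad \mathcal C_P=\Big\{x:\ x(j)\ge\tfrac12\text{ for all }j\in P,\ \ \max_\theta x(\theta)\le2D\Big\}.
$$

Three bounds follow from (2).

- **(G1)** We always have $-1\le g^J_\theta\le R$. If $x(\theta)\ge D$, then $g_\theta^J\le-1/2$, because every denominator is at least $2R$.
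- **(G2)** Suppose $\theta\in J$, $Q$ admits $\theta$, $X_Q\le\eta$, $x(\theta)\le1$, and $\max x\le2D$. Then $g_\theta^J\ge\nu$, because one denominator is at most $1+3\nu$.
- **(G3)** If $P$ does not admit $\theta$ and $x\in\mathcal C_P$, then $g^J_\theta\le-1/2$, because every denominator is at least $1/(2\lambda)\ge2R$.

Fix a convex $C^2$ function $\chi$ that vanishes on $(-\infty,0]$ and has $\chi'=1$ on $[\log2,\infty)$. Let $\kappa=(R+2)/\nu$ and $\kappa'=2(M\kappa+R+2)$, and define

$$
V_P(y)=\kappa\sum_{j\in P}\chi(-y(j))+\kappa'\sum_{\theta\in[M]}\chi\big(y(\theta)-\log D\big)\ \ge0.
$$

**Lemma 2 (Drift toward the Core).** Suppose $Q$ admits every member of $P$, $P\subseteq J$, and $X_Q\le\eta$. Then $\mathcal L^JV_P\le0$. If $x\notin\mathcal C_P$, then $\mathcal L^JV_P\le-(R+2)$.

*Proof:* By (G1), each term from the second sum contributes at most zero. If $\max x>2D$, one of them contributes at most $-\kappa'/2$, while the first sum contributes at most $M\kappa$. The total is then at most $-(R+2)$.

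If $\max x\le2D$, then (G2) shows that each term from the first sum contributes at most zero. Any $j\in P$ with $x(j)<1/2$ contributes at most $-\kappa\nu=-(R+2)$. ∎

From now on, the network is supplied by Theorem 1 with $\delta\le\nu/8$. We take $K$ large enough to cover the finitely many functions $y(\theta)$, $V_P$, and $y(\theta)\pm V_P$. Stopping times are at least $i_0$. Statements made at a stopping time $\tau$ are conditional on $\mathcal G_\tau$ and restricted to $\{\tau<\infty\}$.

**Lemma 3 (Steering).** Suppose $P$ admits each of its members, and let $d>0$ and $0<\zeta\le\eta$. There is $\pi>0$ with the following property. From any stopping time at which $x(j)\ge d$ for all $j\in P$, the process reaches $\mathcal C_P\cap\{X_P\le\zeta\}$ with probability at least $\pi$.

*Proof:* Condition on $\mathcal T_i^\emptyset$ for the next $n_1$ steps, and on $\mathcal T_i^P$ for the following $n_2$ steps. This event has probability at least $3^{-B(n_1+n_2)}$. The $\omega_i$ remain independent under the conditioning, so (4) and (5) apply at each step with the corresponding $J$.

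For $\theta\notin J$, inequality (5) with $\phi=y(\theta)$ gives

$$
\mathbb E_i^J\,x_{i+1}(\theta)\le(1-\epsilon/2)\,x_i(\theta).
$$

Choose $n_1$ with $(1-\epsilon/2)^{n_1}/\sigma\le\zeta/8$. After the first phase, $\sum_\theta x(\theta)\le\zeta/4$ with probability at least $1/2$. At that time $x(j)\ge de^{-n_1}$ for $j\in P$, so $V_P\le w$ for a constant $w$.

In the second phase, $X_P$ is a nonnegative supermartingale. Starting from at most $\zeta/4$, it exceeds $\zeta$ with probability at most $1/4$. While $X_P\le\zeta$ and $x\notin\mathcal C_P$, the drift of $V_P\ge0$ is at most $-\epsilon$. If $n_2\ge4w/\epsilon$, this situation lasts $n_2$ steps with probability at most $1/4$.

Hence $\pi=3^{-B(n_1+n_2)}/4$ has the required property. ∎

## Appendix D: Proof of Theorem 2

Use the pairs $(j,S)$ with $j\in S\in\mathcal A$. Take $\nu=1$ and $\delta=\min\{1/8,\Delta\}$. Call $P$ a *face* if it is contained in a member of $\mathcal A$. Then $P$ admits $\theta$ exactly when $P\cup\{\theta\}$ is a face. Since $\mathcal A$ is an antichain, its members are the maximal faces.

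Let $E_S$ be the event that $X_S(x_i)\to0$ exponentially fast.

**Claim.** For each face $P$ and each $d>0$, there is $\pi(P,d)>0$ with the following property. From any stopping time at which $x(j)\ge d$ for all $j\in P$, some $E_S$ with $P\subseteq S\in\mathcal A$ occurs with probability at least $\pi(P,d)$.

We prove the claim by downward induction on $|P|$. Let $w_0$ bound $V_P$ on $\mathcal C_P$. By Lemma 3, it suffices to start at a time $\tau$ with $x_\tau\in\mathcal C_P$ and $X_P\le e^{-w_0}\eta/8$. Let $\tau'$ be the first later time at which $X_P>\eta$.

For $\theta\notin P$, put

$$
Z_i^\pm(\theta)=x_i(\theta)\,e^{\pm V_P(y_i)}.
$$

Then $Z_i^-\le x_i\le Z_i^+$ and $\sum_{\theta\notin P}Z_\tau^+(\theta)\le\eta/8$. For $\tau\le i<\tau'$, Lemma 2 applies with $Q=P$. We distinguish two kinds of states outside $P$.

*States that $P$ does not admit.* Here $\mathcal L(y(\theta)+V_P)\le-1/2$. On the core this follows from (G3), and off the core from (G1). By (5),

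$$
\mathbb E_i\,Z^+_{i+1}(\theta)\le(1-\epsilon/4)\,Z_i^+(\theta). \tag{11}
$$

*States that $P$ admits.* Here $\mathcal L(y(\theta)-V_P)\ge1$. On the core this follows from (G2), and off the core from (G1). By (5) and (4),

$$
\mathbb E_i\,Z^-_{i+1}(\theta)\ge(1+\epsilon/2)\,Z_i^-(\theta),\qquad \mathbb E_i\log Z^-_{i+1}(\theta)\ge\log Z_i^-(\theta)+\epsilon/2. \tag{12}
$$

Also, $\mathcal L(y(\theta)+V_P)$ is at most $R$ on the core and at most $-2$ off it. Since $Z^+\le e^{2w_0}Z^-$ on the core, in both cases

$$
\mathbb E_i\,Z_{i+1}^+(\theta)-Z_i^+(\theta)\le\epsilon(R+1)e^{2w_0}Z_i^-(\theta).
$$

Set $C=2(R+1)e^{2w_0}$. By (12), the process $Z^+(\theta)-CZ^-(\theta)$, stopped at $\tau'$, is a supermartingale.

**Case 1: $P\in\mathcal A$.** No state outside $P$ is admitted. By (11), the process

$$
(1-\epsilon/4)^{-(i-\tau)}\sum_{\theta\notin P}Z_i^+(\theta),
$$

stopped at $\tau'$, is a nonnegative supermartingale. It starts at or below $\eta/8$, so with probability at least $7/8$ it never exceeds $\eta$. On that event, $\tau'=\infty$ and $X_P(x_i)\le\eta(1-\epsilon/4)^{i-\tau}$. Thus $E_P$ occurs.

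**Case 2: $P\notin\mathcal A$.** Some $\theta\notin P$ is admitted. The process $\log Z^-(\theta)$ is bounded above and has bounded increments. By (12) and the strong law for martingales, $\tau'<\infty$ almost surely.

By (11), with probability at least $3/4$, the non-admitted states have total mass at most $\eta/2$ at time $\tau'$.

Up to and including time $\tau'$, Theorem 1(b) gives $\sum_{\theta\notin P}Z^-(\theta)\le e\eta$. The stopped supermartingales $Z^+-CZ^-$ are therefore bounded below. Fatou's lemma gives

$$
\mathbb E\sum_{\theta\notin P\text{ admitted}}Z^+_{\tau'}(\theta)\le\eta/8+Ce\eta\le4C\eta.
$$

This sum is thus at most $16C\eta$ with probability at least $3/4$.

Both events hold with probability at least $1/2$. When they do, the admitted states outside $P$ have total mass greater than $\eta/2$ at time $\tau'$. One of them, say $\theta$, has $x_{\tau'}(\theta)\ge\eta/(2M)$. Also $e^{V_P(y_{\tau'})}\le32C$, which bounds $x_{\tau'}(j)$ below by a positive constant for all $j\in P$. The induction hypothesis for the face $P\cup\{\theta\}$ completes the proof of the claim.

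**Conclusion.** Let $E=\bigcup_{S\in\mathcal A}E_S$. The claim with $P=\emptyset$ gives $\mathbb P(E\,|\,\mathcal G_i)\ge\pi(\emptyset,1)$ on $\{i\ge i_0\}$. Lévy's zero-one law then gives $\mathbb P(E)=1$. Since $x_{i_0}$ is positive, the claim with $P=S$ gives $\mathbb P(E_S)>0$ for every $S\in\mathcal A$.

On $E_S$, Lemma 2 and (4) show that the drift of $V_S$ is eventually at most $\epsilon\big(\delta-2\cdot\mathbb 1[x_i\notin\mathcal C_S]\big)$. The martingale part of $V_S(y_n)$ is $o(n)$, and $V_S\ge0$. Hence the times outside $\mathcal C_S$ have upper density at most $\delta/2$.

By Theorem 1(a), $\Theta_\infty=S$ almost surely on $E_S$, and the remaining assertions follow. ∎

## Appendix E: Proof of Theorem 3

Read the states $1,2,3$ modulo $3$, and use the three pairs $(j,\{j-1,j\})$. Take $\nu=\Delta/100$ and $\delta=\nu/8$. Each state has one branch, so $g_j\le r-1\le5\nu$.

**Step 1: A favorable event.** Consider the six functions $\phi=y(j)$ and $\phi=V_{\{j\}}$. Their martingale parts, started at any stopping time $\tau$, have uniformly bounded increments. By the Azuma–Hoeffding inequality and a union bound, there is a constant $K_0$ with the following property. With probability at least $1/2$, all six are at most $K_0+\delta\epsilon n/2$ in absolute value after $n$ steps, for every $n$. Call this event $F_\tau$.

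Let $w_1$ bound $V_{\{j\}}$ on $\{x\in\mathcal X:x(j)\ge\eta\}$ for each $j$. Choose a multiple $t_0$ of $\epsilon$ such that

$$
\delta t_0\ge\max\{2K_0,\ w_1,\ \log(1/\sigma),\ \log(1/\eta)\}.
$$

While $\sum_\theta x(\theta)\le\eta$, (G2) with $Q=\emptyset$ shows that $y(1)$ has drift at least $\epsilon(\nu-\delta)$. Since $y(1)$ is bounded above, after any given time some $x(j)$ almost surely reaches $\eta/3$. By Lemma 3, with probability at least a constant $\pi>0$, there is then a stopping time $\tau$ with

$$
x_\tau\in\mathcal C_{\{j\}},\qquad X_{\{j\}}(x_\tau)\le e^{-t_0}. \tag{13}
$$

We show below that (13) and $F_\tau$ imply (i)–(iii). These properties then have conditional probability at least $\pi/2$ given $\mathcal G_i$, for all $i\ge i_0$. By Lévy's zero-one law, they hold almost surely.

**Step 2: One period of dominance.** Index the process by the clock $t=t_0+\epsilon(i-\tau)$, and hold it constant between steps. On $F_\tau$, inequality (4) gives, for the six functions and all clock times $t_0\le t'\le t$,

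$$
\Big|\phi(y_t)-\phi(y_{t'})-\int_{t'}^t\mathcal L\phi\Big|\le2K_0+2\delta t\le3\delta t. \tag{14}
$$

Say that $j$ *takes over* at a time $t_n\ge t_0$ if

$$
x_{t_n}(j)>\eta,\qquad y_{t_n}(j+1)\le-t_n/4.
$$

By (13), a takeover occurs at $t_0$. Given a takeover by $j$ at $t_n$, let $t_{n+1}$ be the first later time at which $x(j+1)>\eta$.

On $[t_n,t_{n+1})$ we have $x(j+1)\le\eta$, so Lemma 2 applies with $P=\{j\}$ and $Q=\{j-1,j\}$. For finite $t\in[t_n,t_{n+1}]$, let $\Lambda(t)$ be the time spent outside $\mathcal C_{\{j\}}$ during $[t_n,t)$. Applying (14) to $V_{\{j\}}$ gives $0\le w_1-2\Lambda(t)+3\delta t$. Hence

$$
\Lambda(t)\le2\delta t. \tag{15}
$$

The set $\{j\}$ does not admit $j-1$. By (G3), $g_{j-1}\le-1/2$ on the core, and $g_{j-1}\le5\nu\le1/2$ elsewhere. Using (14), (15), and $y\le\log(1/\sigma)\le\delta t$, we get

$$
y_t(j-1)\le-\tfrac12(t-t_n)+6\delta t.
$$

In particular,

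$$
y_t(j-1)\le-t/4\le\log\eta\qquad\text{for finite }t\text{ with }3t_n\le t\le t_{n+1}. \tag{16}
$$

**Step 3: The next takeover.** Suppose that $t_{n+1}=\infty$. By (16) and (G2) with $Q=\{j,j+1\}$, we have $g_{j+1}\ge\nu$ at all core times after $3t_n$. Then (14) and (15) give

$$
y_t(j+1)\ge y_{3t_n}(j+1)+\nu(t-3t_n)-7\delta t\ \longrightarrow\ \infty.
$$

This is impossible, so $t_{n+1}$ is finite. Since $g_{j+1}\le5\nu$, inequality (14) also gives

$$
-\delta t_{n+1}\le\log\eta\le y_{t_{n+1}}(j+1)\le-t_n/4+(5\nu+3\delta)\,t_{n+1}.
$$

It follows that

$$
t_n\le22\nu\,t_{n+1}<t_{n+1}/3. \tag{17}
$$

We may therefore use (16) at $t=t_{n+1}$. Since $j-1=j+2$, it shows that $j+1$ takes over at $t_{n+1}$. By induction, the three states take over cyclically forever, and $t_n\to\infty$.

**Step 4: The three assertions.** Let $j$ take over at $t_n$, and let $I_n=[3t_n,t_{n+1})$. At core times in $I_n$, we have $x(j)\ge1/2$, while the other two coordinates are at most $\eta\le\nu$. By Theorem 1(a) and $8\nu\le\Delta$, state $j$ leads at those times.

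By (15) and (17), these times have total length at least $(1-67\nu)t_{n+1}$. The fixed shift of the clock does not affect densities, so each state leads with upper density at least $1-\Delta$. At most one state leads at a time, which gives the bound on the lower density. This proves (i).

Assertion (ii) follows from $y_{t_n}(j+1)\le-t_n/4$ and Theorem 1(a).

For (iii), suppose the time average of $\mu_{k,i}(\theta)$ had a limit. By (17), the ratio of the endpoints of $I_n$ is at most $66\nu<1$. The averages over $I_n$ would therefore have the same limit. Along the periods of state $\theta+1$, these averages tend to zero by (16). Along the periods of state $\theta$, they stay bounded away from zero. This is a contradiction. ∎

## Appendix F: Proof of Corollary 1

The two followers do not affect the other agents. We may assume that the likelihoods of the hub lie in $[1/3,2/3]$. Then $\mu_{f,i+1}=\psi_{h,i+1}$ is entrywise within a factor $2$ of $\mu_{h,i}$. Also, $\mu_{f',i+2}=\psi_{f,i+2}$.

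Suppose that $\theta$ leads at time $i$ and that $\xi_{f,i+2}=\mathsf H$. Since $M\le3$,

$$
\frac{1-\mu_{f',i+2}(\theta)}{\mu_{f',i+2}(\theta)}\le8\Delta+\frac{8\varrho}{(1-\varrho)\sigma}\le9\Delta
$$

for small enough $\varrho\le\Delta$. The times at which $f$ sees a tail have density $\varrho$.

Hence, if $\theta$ leads with lower density at least $1-\Delta$, then

$$
\liminf_n\bar\mu_n(\theta)\ge(1-9\Delta)_+(1-2\Delta)_+\ge1-11\Delta.
$$

The same holds with upper density and $\limsup$.

In the network of Theorem 2, the survivor leads with lower density at least $1-\Delta$. This gives the first assertion. In the network of Theorem 3, apply the upper density statement to $\theta=1$ and $\theta=2$, and use $\bar\mu_n(1)\le1-\bar\mu_n(2)$. ∎
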